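# Short Sequences of Simultaneous Projections for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd showed that the relaxation method may project onto several violated or tight constraints at once if their normals are pairwise obtuse. He obtained finite convergence for a transshipment problem, and asked whether some version of the method is finite, or polynomial, in general. We determine how the answer depends on the blocks of constraints allowed, when the blocks and relaxation parameters may be chosen freely at each step.

Let the system be consistent and of rank $r$. If every block with nonnegative multipliers is allowed, then $r$ steps suffice to reach the nearest feasible point, and $r$ may be needed. For rational data such steps can be found in polynomial time, by a construction that first computes the nearest point. With blocks whose inverse Gram matrix is nonnegative, $2^{r-1}$ steps suffice, and exponentially many may be needed. With obtuse blocks there is no bound, even for $r=3$. We also give an explicit rule, projecting at each step onto all violated constraints, whose number of steps is at most the square of Todd's condition number.

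## 1. Introduction

The relaxation method of Agmon [1] and Motzkin and Schoenberg [16] approaches the solution set of a system of linear inequalities by correcting one violated constraint at a time. No step increases the distance to any solution. Progress can nevertheless be very slow: Todd [20], Goffin [10] and Telgen [19] gave examples that take exponential time.

As a remedy, Todd [20] proposed projecting onto a block of violated or tight constraints simultaneously. He proved that the classical convergence theorems survive if the normals in the block are pairwise obtuse. For the incidence matrix of a graph with $m$ nodes, he showed that $m$ steps reach a solution. He left open whether a version of the method is finite or polynomial for general systems, and whether it improves the convergence ratio given by his condition number.

Later work enlarged the class of blocks. Kiwiel [12] and Cegielski [3] used blocks whose Gram matrix has a nonnegative inverse, which we call *monotone*. The residual selection of Cegielski and Dylewski [4] requires only that the multipliers of the current projection be nonnegative, and we call such blocks *admissible*. To our knowledge, no bound on the number of steps in terms of the dimensions alone was known for any of these classes on general systems.

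Other approaches restrict the matrix or change the method. Todd's network result is related to the algorithm of Chandrasekaran [5] for complementarity problems with a Z-matrix; see Pang and Chandrasekaran [17] for wider special classes. The polynomial algorithms of Betke [2] and Chubanov [6] rescale the problem. Active set methods [11, 21] are finite, and Fujishige, Kitahara and Végh [8] bound the iterations of one family polynomially in the dimensions and the circuit imbalance. However, active set methods also decrease multipliers, which a relaxation step cannot do. Linear programming itself now has strongly polynomial algorithms of a quite different kind; see [14], which improves a 2026 algorithm of OpenAI.

We keep Todd's formula for a step, the Euclidean metric, and his requirement that a block consist of original constraints that are currently violated or tight. We let the relaxation parameter vary, and do not insist that a block contain a most violated constraint. The difficulty is that constraints which determine the nearest solution may be slack at the current point, and hence unavailable.

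Section 2 describes the steps. Section 3 contains the main result: for every consistent system of rank $r$ and every starting point, at most $r$ admissible steps lead to the nearest solution. This bound is best possible. Section 4 shows that monotone blocks also suffice, with at most $2^{r-1}$ steps.

These steps are constructed from the nearest solution, much as Fukuda and Terlaky [9] construct short pivot sequences from a terminal basis. The theorems therefore settle how few steps are possible, but do not give a faster way to solve linear programs. Section 5 gives an explicit rule that needs no knowledge of a solution. It solves a quadratic program on the violated constraints at each step, and the number of steps is bounded in terms of the matrix alone.

Section 6 shows that the smaller classes of blocks cannot be made polynomial. Monotone blocks may need a number of steps exponential in $r$. Obtuse blocks may need exponential time with only three constraints, and may be unable to terminate without overprojection. Thus the polynomial convergence Todd hoped for is impossible with his own blocks and possible with admissible ones. We do not know whether polynomially many admissible steps always suffice with a fixed relaxation parameter, such as $\lambda=1$.

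## 2. Simultaneous Projection

Let $A$ be a real $m\times n$ matrix of rank $r$ with nonzero rows $a^1,\dots,a^m$, and let $S=\{x\mid Ax\le b\}$. For $u\ge0$ and a set $I$ of row indices, put
$$s(z)=Az-b,\qquad S(u)=\{x\mid Ax\le b+u\},\qquad T_I=\{x\mid A_Ix\le b_I\}.$$
We write $e$ for a vector of ones.

A *block* at $z$ is a nonempty set $J$ such that $A_J$ has independent rows and $s_J(z)\ge0$. Its *multipliers* $d$, and the *step* with parameter $0<\lambda\le2$, are given by
$$d=(A_JA_J^T)^{-1}s_J(z),\qquad z'=z-\lambda A_J^Td. \tag{1}$$
The block, and the step, are called

- *obtuse* if $a^i\cdot a^j\le0$ for all distinct $i,j\in J$;
- *monotone* if $(A_JA_J^T)^{-1}\ge0$ entrywise;
- *admissible* if $d\ge0$.

These notions are unaffected by positive scaling of the inequalities. The monotone blocks are exactly those that are admissible for every nonnegative residual $s_J$. The following lemma is standard.

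**Lemma 1.** (a) If $J$ is admissible at $z$, then $q=z-A_J^Td$ is the point of $T_J$ nearest to $z$. For all $w\in T_J$, and hence all $w\in S$,
$$\|z'-w\|^2\le\|z-w\|^2-\lambda(2-\lambda)\|z-q\|^2. \tag{2}$$

(b) If $I$ and $T_I$ are nonempty and $s_I(z)>0$, then the point of $T_I$ nearest to $z$ is $z-A_J^Td$ for some admissible block $J\subseteq I$.

*Proof.* (a) Since $A_Jq=b_J$, we have $(z-q)\cdot(w-q)=d^T(A_Jw-b_J)\le0$ for $w\in T_J$. So $q$ is the nearest point, and $(z-q)\cdot(z-w)\ge\|z-q\|^2$. Expanding $\|z'-w\|^2$ gives (2).

(b) Let $q$ be the nearest point. By the Kuhn–Tucker conditions and Carathéodory's theorem, $z-q=A_J^Td$ with $d>0$, where $J\subseteq I$ indexes independent rows that are tight at $q$. Multiplying by $A_J$ gives $s_J(z)=A_JA_J^Td$. ∎

No class larger than the admissible blocks satisfies (2) on all of $T_J$. Indeed, if some $d_j<0$, then $\|z'-w\|^2-\|z-w\|^2$ is unbounded above on $T_J$.

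In this terminology, two of the results of [20] read as follows.

**Theorem 1** (Todd). Every obtuse block is monotone. If $A$ is the node-edge incidence matrix of a directed graph and $S\ne\emptyset$, then at most $m$ obtuse steps with $\lambda=1$ lead from any point to $S$.

## 3. Convergence in $r$ Steps

We first prove a statement about positive definite matrices, and then translate it into geometry. We use the following familiar fact from linear complementarity.

**Lemma 2.** Let $G$ be symmetric positive definite, and let $c\ge0$, $c\ne0$. There is a nonzero $d\ge0$ with $Gd\ge c$ and with equality on the support of $d$.

*Proof.* These are the optimality conditions for minimizing $\frac12d^TGd-c^Td$ over $d\ge0$. They fail at $d=0$. ∎

Fix a symmetric positive definite $k\times k$ matrix $G$ and a vector $u\ge0$. A *move* from $x\in R^k$ chooses $0<\lambda\le1$ and a nonempty set $J$ with
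$$(u+Gx)_J\ge0,\qquad G_{JJ}^{-1}(u+Gx)_J\ge0,$$
and subtracts $\lambda G_{JJ}^{-1}(u+Gx)_J$ from $x_J$. The other coordinates are unchanged. The move is *strict* if $(u+Gx)_J>0$.

The next observation is immediate from this definition.

**Restriction.** Let $x\le y$, let $I$ be the support of $y-x$, and suppose $u'=(u+Gx)_I\ge0$. Take any sequence of moves from $(y-x)_I$ to $0$ for the data $(G_{II},u')$. Padding with zeros and adding $x$ turns it into a sequence of moves from $y$ to $x$ for $(G,u)$. The sets $J$ are the same, and strict moves remain strict.

**Theorem 2.** Every $y\in R^k_+$ can be taken to $0$ in at most $k$ moves. If $u=0$ or $u>0$, all the moves can be strict.

*Proof.* We use induction on $k$, the case $k=0$ being empty. If $y$ has a zero coordinate, apply Restriction with $x=0$. So assume $y>0$.

We construct the last move first. Let $c=u$ if $u\ne0$, and $c=e$ if $u=0$. Take $d$ from Lemma 2, let $J$ be its support, and put
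$$\theta=\min_{j\in J}y_j/d_j>0,\qquad x=\theta d.$$
Then $G_{JJ}d_J=c_J$, and there are two cases.

- If $u\ne0$, then $(u+Gx)_J=(1+\theta)c_J$ and $G_{JJ}^{-1}(u+Gx)_J=(1+\theta)d_J$. The move with set $J$ and $\lambda=\theta/(1+\theta)$ takes $x$ to $0$.
- If $u=0$, these two vectors are $\theta c_J$ and $\theta d_J$. The move with set $J$ and $\lambda=1$ takes $x$ to $0$.

It remains to get from $y$ to $x$. We have $x\le y$, with equality in some coordinate. Moreover,
$$u+Gx\ge u+\theta c\ge0 \tag{3}$$
in every coordinate, including those outside $J$. By Restriction and induction, at most $k-1$ moves take $y$ to $x$.

If $u=0$ or $u>0$, then $u+\theta c>0$. By (3), the last move is then strict and the smaller problem has $u'>0$. ∎

**Theorem 3.** Suppose $S\ne\emptyset$. From any $z\in R^n$, at most $r$ admissible steps with parameters in $(0,1]$ lead to the point of $S$ nearest to $z$. Every constraint in every block is strictly violated when it is used.

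More generally, for any $u\ge0$ with $S(u)\ne\emptyset$, at most $r$ admissible steps for $Ax\le b$, with parameters in $(0,1]$, lead to the point of $S(u)$ nearest to $z$.

*Proof.* Let $p$ be the nearest point of $S(u)$, and assume $p\ne z$. By the Kuhn–Tucker conditions and Carathéodory's theorem, there is a set $B$ of $k\le r$ independent rows with
$$z=p+A_B^Ty,\qquad y>0,\qquad s_B(p)=u_B.$$
Put $G=A_BA_B^T$ and $z(x)=p+A_B^Tx$. Then $s_B(z(x))=u_B+Gx$. Hence a move from $x$ to $x'$ for the data $(G,u_B)$ is an admissible step from $z(x)$ to $z(x')$. Since $z(y)=z$ and $z(0)=p$, Theorem 2 gives both assertions. ∎

**Corollary 3.1.** If $S=\emptyset$, then from any point at most $r$ admissible steps lead to a point whose violated constraints are inconsistent.

*Proof.* Let $\tau=\min_x\max_is_i(x)>0$, and apply Theorem 3 with $u=\tau e$. If the constraints violated at the final point had a common solution, a small displacement towards it would bring the largest violation below $\tau$. ∎

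**Example 1.** The bound $r$ is best possible, even if we only want to reach some point of $S$. Let $0<\theta<1$ and $0<\eta<(1-\theta)\theta^{r-1}$, and consider the consistent system
$$x_1\le-1,\qquad x_i-\theta x_{i-1}\le\eta\quad(2\le i\le r).$$
Every solution has $x_r\le-\theta^{r-1}+\eta/(1-\theta)<0$.

Start at the origin, and allow each step to be any linear combination of the normals of violated or tight constraints. If all coordinates after the $t$-th are zero, then constraints $t+2,\dots,r$ are slack. So the next step changes no coordinate after the $(t+1)$-st. It follows that $r$ steps are needed to change $x_r$.

Carried out exactly, the recursion in Theorem 2 might produce very long rational numbers. We now show that its parameters can be rounded without losing exact termination.

**Theorem 4.** If $A$, $b$ and $z$ are rational and $S\ne\emptyset$, then a sequence of steps as in the first assertion of Theorem 3, with rational parameters, can be computed in polynomial time.

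*Proof.* Rational convex quadratic programs can be solved exactly in polynomial time [13]. So we can compute projections onto polyhedra, the vectors of Lemma 2, and the objects $p,B,y,G$ of the last proof with $u=0$. We assume $z\notin S$. Call a rational quantity *short* if its length is polynomial in that of the input.

Perturbing the vector of Lemma 2 for $c=e$ shows that the system $x>0$, $Gx>0$ is solvable. Find a solution by linear programming, and scale it to a vector $x^1\le y$ with equality in some coordinate. Choose a short $\eta>0$ such that
$$\|A_B^T\xi\|\le\eta\quad\Longrightarrow\quad|\xi_i|<x^1_i\ \text{ and }\ |(G\xi)_i|<(Gx^1)_i\ \text{ for all }i. \tag{4}$$

Let $I_1=\{i\mid x^1_i<y_i\}$, and let $N$ be an integer to be fixed below. While $I_t\ne\emptyset$, proceed as follows. Apply Lemma 2 to $G_{I_tI_t}$ and $c=(Gx^t)_{I_t}$. Pad the resulting $d$ with zeros, and call its support $J_t$. Let $j$ attain $\min_{j\in J_t}(y_j-x^t_j)/d_j$, and let $\theta_t$ be this minimum rounded down to a multiple of $2^{-N}$. Set
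$$x^{t+1}=x^t+\theta_td,\qquad I_{t+1}=I_t\setminus\{j\}.$$
By induction, $x^1\le x^t\le y$ and
$$(Gx^{t+1})_i\ge(Gx^t)_i\ge(Gx^1)_i>0\qquad(i\in I_t). \tag{5}$$
The process ends at some $x^\ell$ with $\ell\le r$.

There is a short $\Delta$, computable in advance and independent of $N$, with $1/\Delta\le\|d\|_\infty\le\Delta$ at every stage. The lower bound follows from $(Gd)_{I_t}\ge c$ and (5). The upper bound follows from Cramer's rule, since $d_{J_t}=G_{J_tJ_t}^{-1}(Gx^t)_{J_t}$ and $0\le x^t\le y$.

Therefore $\|y-x^\ell\|_\infty\le2^{-N}\Delta$, and a polynomially bounded $N$ gives $\|z-z(x^\ell)\|\le\eta$. Also $\theta_t\le\Delta\|y\|_\infty$, so $\theta_t$ is short. Thus $x^{t+1}$ is the image of $x^t$ under a short matrix, and all the $x^t$ are short.

Let $P_t$ be the projection onto $T_{J_t}$, and put
$$\lambda_t=\frac{\theta_t}{1+\theta_t},\qquad F_t(w)=(1-\lambda_t)w+\lambda_tP_t(w).$$
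The calculation in Theorem 2, with Lemma 1(a), gives $F_t(z(x^{t+1}))=z(x^t)$. Now apply $F_{\ell-1},\dots,F_1$ to $z$, in that order. These maps are nonexpansive, so $F_t$ is applied to a point within $\eta$ of $z(x^{t+1})$. All the points obtained have the form $z(x)$.

By (4) and (5), every constraint in $J_t$ is strictly violated when $F_t$ is applied. By Lemma 1(b), this application is an admissible step, unless $\lambda_t=0$, in which case we omit it. Each step is a short affine map, so the iterates are short.

We arrive at a point $z(x)$ within $\eta$ of $z(x^1)$. By (4), $x>0$ and $Gx>0$. So $B$ is an admissible block there, and one step with $\lambda=1$ ends exactly at $p$. At most $\ell\le r$ steps have been used. ∎

## 4. Finite Convergence with Monotone Blocks

Todd uses obtuseness to show that the inverse Gram matrix is nonnegative. It turns out that blocks with this weaker property are already enough for finite convergence. The proof uses a factorization of the "hidden Z" type, which goes back to Mangasarian [15].

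**Lemma 3.** Let $G$ be symmetric positive definite, and suppose $G^{-1}$ has a negative entry. For every $y>0$ there is an $x$ with $0\le x\le y$ such that

(i) $x_i=0$ for some $i$, and $x_j=y_j$ for some $j$;

(ii) $(Gx)_l\ge0$ whenever $x_l<y_l$.

*Proof.* For each $j$, let $x^j$ minimize $x^TGx$ subject to $0\le x\le y$ and $x_j=y_j$. The optimality conditions give (ii) for $x^j$. So it suffices to show that some $x^j$ has a zero coordinate.

Suppose instead that the matrix $X$ with columns $x^j$ is positive. The optimality conditions then give $(Gx^j)_l\le0$ for $l\ne j$. Thus $Z=GX$ has nonpositive off-diagonal entries. By Lemma 2 there is a $w\ge0$ with $Gw\ge e$, and hence $Z^Tw=X^TGw>0$.

Fiedler and Pták [7] showed that a square matrix with nonpositive off-diagonal entries has a nonnegative inverse if it maps some nonnegative vector to a positive one. Applying this to $Z^T$ gives $G^{-1}=XZ^{-1}\ge0$, a contradiction. ∎

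**Theorem 5.** Suppose $S\ne\emptyset$. From any $z$, at most $2^{r-1}$ monotone steps with parameters in $(0,1]$ lead to the point of $S$ nearest to $z$.

*Proof.* Call a move monotone if $G_{JJ}^{-1}\ge0$. As in Theorem 3, it suffices to show, for all $G$ of order $k\ge1$ and all $u,y\ge0$, that at most $2^{k-1}$ monotone moves take $y$ to $0$. We use induction on $k$, and by Restriction may assume $y>0$.

Suppose first that $G^{-1}\ge0$, as is always the case for $k=1$. In the proof of Theorem 2 we may then take $d=G^{-1}c$ and use all $k$ indices for the last move, which is monotone. If $k=1$, no other move is needed. If $k\ge2$, Restriction and induction give a total of at most $2^{k-2}+1\le2^{k-1}$.

Otherwise take $x$ from Lemma 3. By (i), both $y-x$ and $x$ have at most $k-1$ nonzero coordinates. By (ii), $u+Gx\ge0$ on the support of $y-x$. So Restriction applies both to the passage from $y$ to $x$ and to the passage from $x$ to $0$. Each takes at most $2^{k-2}$ monotone moves. ∎

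## 5. An Explicit Finite Rule

In this section the rows of $A$ have unit length. Let
$$H=\max\left\{\frac{e^Td}{\|A_J^Td\|}\ \middle|\ A_J\text{ has independent rows},\ d\ge0,\ d\ne0\right\}.$$
This is a Hoffman constant of $A$; see Peña, Vera and Zuluaga [18]. Note that
$$A_Jx=e\quad\Longrightarrow\quad e^Td\le\|x\|\,\|A_J^Td\|. \tag{6}$$
Hence $H$ is at most Todd's condition number
$$\phi(A)=\max_B\,\bigl(e^T(A_BA_B^T)^{-1}e\bigr)^{1/2},$$
where $B$ runs over the sets of $r$ independent rows.

Given $z$, let $V=\{i\mid s_i(z)>0\}$ and $\sigma=\max_is_i(z)$. Stop if $V=\emptyset$, when $z\in S$, or if $T_V=\emptyset$, when $S=\emptyset$. Otherwise let $q$ be the point of $T_V$ nearest to $z$, and set
$$\mu=\max\left(\{0\}\cup\left\{\frac{s_j(q)}{\sigma-s_j(z)}\ \middle|\ j\notin V\right\}\right),\qquad\lambda=\frac1{1+\mu},\qquad z'=z+\lambda(q-z).$$
By Lemma 1(b), this is an admissible step.

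**Theorem 6.** For every $b$ and every starting point, the rule stops after at most $\lfloor H^2\rfloor\le\phi(A)^2$ steps.

*Proof.* Consider a step with block $J\subseteq V$ and multipliers $d$, and let $\rho=\|z-q\|$. Since $q$ satisfies a most violated constraint, $\rho\ge\sigma$. Also $\rho^2=d^Ts_J(z)\le\sigma e^Td\le\sigma H\rho$. Thus
$$1\le(\rho/\sigma)^2\le H^2.$$
It is enough to show that this ratio grows by at least one from each step to the next. Primes will refer to the next step.

We have $\lambda\mu=1-\lambda$, and $s_i(q)\le0$ for $i\in V$. Together with the definition of $\mu$, this gives $s_i(z')\le(1-\lambda)\sigma$ for all $i$. If $\mu=0$, then $z'\in S$ and there is no next step. Otherwise equality holds for an index $j$ attaining $\mu$. Then
$$\sigma'=(1-\lambda)\sigma>0,\qquad j\in V',\qquad s_j(q)\ge\mu\sigma=\sigma'/\lambda\ge\sigma'.$$
Since $q'$ satisfies constraint $j$, we get $\|q-q'\|\ge\sigma'$.

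Next, $s_J(z')=(1-\lambda)s_J(z)>0$. So $J\subseteq V'$, and $J$ is admissible at $z'$ with the same projection $q$. Apply (2) at $z'$ with parameter $1$ and $w=q'\in T_J$. This gives
$$\rho'^2\ge\|z'-q\|^2+\|q-q'\|^2\ge(1-\lambda)^2\rho^2+\sigma'^2.$$
Dividing by $\sigma'^2$ yields $(\rho'/\sigma')^2\ge(\rho/\sigma)^2+1$. ∎

The growth of a projection distance when a violated constraint is added also underlies the finiteness proofs in [11, 21]. Here the choice of $\lambda$ makes the relative gain uniform.

The bound $\lfloor H^2\rfloor$ cannot be improved by any choice of blocks and parameters. After normalization, the matrix of Example 1 has
$$H^2\le\|A^{-1}e\|^2\le r(1+\theta^2)/(1-\theta)^2.$$
For small $\theta$ this is less than $r+1$, while $r$ steps are needed.

**Example 2.** Todd's analysis of transshipment excludes bounds on the flows. Consider a loopless graph with $n$ edges and no isolated nodes, with arbitrary supplies and arbitrary lower and upper bounds. If the problem is feasible, Theorem 3 gives a sequence of at most $n$ steps.

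The explicit rule takes at most $9n^3$ steps. Indeed, before normalization the matrix is totally unimodular, and the lengths of any independent set of rows sum to at most $2n+n$. So the normalized system $A_Jx=e$ has a basic solution with $\|x\|_\infty\le3n$, and (6) gives $H^2\le9n^3$.

## 6. Exponential Time with Obtuse or Monotone Blocks

In both constructions below, $b=0$ and the starting point is the first unit vector. We denote the first coordinate by $t$. The rows sum to a positive multiple of the first unit vector, so $t\le0$ on $S$, and the initial distance to $S$ is $1$. Since $0\in S$, inequality (2) keeps all iterates in the unit ball. In particular, every step has length at most $2$.

**Theorem 7.** Let $M\ge1$ be an integer and
$$A=\begin{bmatrix}1&3M&2M\\1&3M&-2M\\1&-6M&0\end{bmatrix}.$$
Consider any sequence of obtuse steps from $(1,0,0)^T$ for the system $Ax\le0$.

(a) With parameters in $(0,2]$, at least $M/2$ steps are needed to reach $S$.

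(b) With parameters in $(0,1]$, at least $M^2/4$ steps are needed to halve the distance to $S$.

(c) With parameters in $(0,1]$, no iterate lies in $S$.

*Proof.* Since $a^1\cdot a^2>0$, every obtuse block lies in $\{1,3\}$ or $\{2,3\}$. The lines through $(-6,0)$ and $(3,\pm2)$ have distance $12/\sqrt{85}>1$ from the origin. Hence a step $v$ changes $t$ by at most $\|v\|/M$. This proves (a).

For parameters at most $1$, inequality (2) shows that the squared step lengths sum to at most $1$. After $N$ steps we therefore have $t\ge1-\sqrt N/M$. The distance to $S$ is at least $t$, which proves (b).

For (c), write the iterate as $A^Ty$, so that $s=Gy$ with $G=AA^T$. We claim that $y>0$ and $s_3\ge0$ throughout. This holds initially, when $y=e/3$ and $s=e$.

We have $G_{13}=G_{23}=1-18M^2<0$. With $\gamma=-G_{13}/G_{33}>0$,
$$s_3=G_{33}\bigl(y_3-\gamma(y_1+y_2)\bigr),\qquad s_1+\gamma s_3=\alpha y_1-\beta y_2, \tag{7}$$
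where
$$\alpha=G_{11}-\frac{G_{13}^2}{G_{33}}>0,\qquad\beta=\frac{G_{13}^2}{G_{33}}-G_{12}=\frac{144M^4-77M^2}{1+36M^2}>0.$$

By symmetry, suppose the next block $J$ lies in $\{1,3\}$. Then $y_2$ does not change. If $3\in J$, the step multiplies $s_3$ by $1-\lambda$. If $J=\{1\}$, it does not decrease $s_3$. Either way $s_3\ge0$ afterwards.

If $1\notin J$, then $y_1$ does not change. If $1\in J$, then $s_1\ge0$ afterwards, and the second identity in (7) gives $y_1>0$. The first identity now gives $y_3>0$. This proves the claim, and so $t=e^Ty>0$ at every iterate. ∎

The input has length $O(1+\log M)$, so the bound in (a) is exponential. Solving $a^i\cdot x=\|a^i\|$, $i=1,2,3$, shows that $\phi(A)\le5M$ after normalization. Thus (b) requires at least $\phi(A)^2/100$ steps, which is the order already guaranteed for projection onto a single most violated constraint. For parameters at most $1$, obtuse blocks therefore cannot improve the worst-case order of dependence on the condition number.

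Finally we show that the exponential growth in Theorem 5 is unavoidable. Let $k\ge2$, let $f_1,\dots,f_k$ be the unit vectors of $R^k$, and put $\beta_i=(4/3)^{i-1}$ and $M=10\beta_k$. Let $A$ have the $2k$ rows
$$a^{i\pm}=\bigl(1,\ M(kf_i-e),\ \pm\beta_if_i\bigr)\in R\times R^k\times R^k,\qquad1\le i\le k.$$
They are independent, so $r=2k$, and their entries are rationals of length $O(k)$.

**Theorem 8.** For this system $Ax\le0$, every sequence of monotone steps with parameters in $(0,2]$ from the first unit vector to $S$ has at least $(4/3)^{k-1}/(3k)$ steps.

*Proof.* For a linear combination $v$ of the rows, let $\tau_l$ be the sum of the coefficients of $a^{l+}$ and $a^{l-}$. The first coordinate of $v$ is $e^T\tau$, and its middle part is $M(k\tau-(e^T\tau)e)$. Hence
$$|\tau_l-\tau_{l'}|\le\|v\|/M\qquad\text{for all }l,l'. \tag{8}$$
If at most one row of the $l$-th pair is used, the $l$-th coordinate of the last part of $v$ is $\pm\beta_l\tau_l$.

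We claim that no monotone block contains both rows of a pair. Suppose that $J$ does, and take the first such pair, $a^{i\pm}=c\pm g$ with $g=(0,0,\beta_if_i)$. The vector $g$ is orthogonal to $c$ and to all the other rows. Let $v\ne0$ be the component of $c$ orthogonal to the rows of $A_J$ outside this pair. Then
$$w^\pm=\frac12\left(\frac{v}{\|v\|^2}\pm\frac{g}{\beta_i^2}\right)$$
are the vectors dual to $a^{i\pm}$ in the row space of $A_J$. So
$$w^+\cdot w^-=\tfrac14\bigl(\|v\|^{-2}-\beta_i^{-2}\bigr)$$
is an entry of $(A_JA_J^T)^{-1}$, and monotonicity gives $\|v\|\le\beta_i\le M/10$.

This $v$ has $\tau_i=1$, so (8) gives $\tau_l\ge0.9$ for all $l$. It uses at most one row of each pair $l<i$. Therefore
$$\|v\|^2\ge0.81\Bigl(k^2+\sum_{l<i}\beta_l^2\Bigr)=0.81\Bigl(k^2+\tfrac97(\beta_i^2-1)\Bigr)>\beta_i^2.$$
This contradiction proves the claim.

Now let $v$ be a monotone step. It uses at most one row of the last pair, so $|\tau_k|\le\|v\|/\beta_k$. By (8), $|\tau_l|\le1.1\|v\|/\beta_k$ for all $l$. Since $\|v\|\le2$, the step changes $t$ by less than $3k/\beta_k$. But $t$ must fall from $1$ to at most $0$, and the bound follows. ∎
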